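# FedRefresh: Asynchronous Federated Learning with Euclidean Distance based Refreshing and Near-Optimal Time for Every Landscape Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous federated server saves time by using updates computed at older models, and it must decide when such an update has become too stale. AsyncFedED decides by Euclidean distance, and its convergence theorem states a worst-case $T^{-1/2}$ rate under bounds on staleness and data heterogeneity. In this paper we remove both bounds and replace the worst-case rate by one that depends on the landscape of the loss. We put a length metric on loss values and count the near-critical values that lie far apart in it. We prove that these counts and the client speeds determine the optimal training time up to logarithmic factors. One algorithm attains this time without knowing the counts, and a matching lower bound holds against randomized algorithms. The time can be polynomially smaller than the best published guarantees. It can also differ by a factor of nearly $m$, the number of clients, between losses with the same smoothness, the same initial gap and comparable amounts of near-critical values.

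## 1 Introduction

Federated learning trains one model on data that stay with $m$ clients. A synchronous server proceeds at the pace of the slowest client. An asynchronous server avoids this, but it has to use updates computed at an old model $x_{t-\tau}$ when the current model is $x_t$.

Wang et al. [1] judge such an update $\Delta_i$ by $\gamma=\|x_t-x_{t-\tau}\|/\|\Delta_i\|$ instead of by the lag $\tau$. Their Theorem 2 assumes $L$-smooth local losses, bounded noise, bounded heterogeneity and a small upper bound on $\gamma$. It states that the average of $\mathbb E\|\nabla F(x_t)\|^2$ over $T$ updates is $O(T^{-1/2})$, with a leading term proportional to $D=F(x_1)-\inf F$.

The best published guarantees we know for arbitrary non-IID data are those of Malenia SGD [2] and Ringleader ASGD [3]. They reach gradient norm $\epsilon$ in time

$$O\!\left(\frac{LD}{\epsilon^2}\Big(h_{\max}+\bar h\,\frac{\sigma^2}{m\epsilon^2}\Big)\right),\tag{1}$$

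where $\sigma^2$ is the noise variance, and $h_{\max}$ and $\bar h$ are the largest and the mean time that a client needs for one gradient.

As a toy example, suppose that one client is very slow. Its share of the global gradient changes by at most $L/m$ per unit of distance. Where the global gradient has norm $r$, an update from this client therefore stays useful over a distance of order $mr/L$. Many flat stretches of the loss can share one such update if they are close together. If they are far apart, each may need its own.

**Limitations.** The existing guarantees leave two things open.

- **Dependence on who reports.** Bounded staleness alone does not give convergence. Take $f_{1}(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$, with exact gradients, no delay and the repeating order $1,1,2$. Then $\gamma=0$, but small steps settle near $1/3$, where $F'=1/3$. So Theorem 2 of [1] needs a condition on arrivals; its proof averages over a random client index.
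- **Blindness to the landscape.** Both that theorem and (1) see the loss only through $L$ and $D$. They cannot distinguish the two cases of the toy example.

**Main works and contributions.**

- **A landscape profile.** We define a two-parameter count $\mathcal N(r,\rho)$ of near-critical loss values. It is finite for every smooth loss that is bounded below.
- **An algorithm and its convergence.** FedRefresh reuses updates until their Euclidean staleness passes a threshold that depends on the speed rank of the clients. We bound its time in terms of $\mathcal N$, with no assumption on heterogeneity or staleness (Theorem 2).
- **A matching lower bound.** For every profile and every vector of speeds, this time is optimal up to logarithmic factors (Theorem 3).
- **A separation.** The amount of near-critical values does not determine the cost of stragglers. Their spacing matters (Section 6).

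Section 2 reviews earlier work, Section 3 sets up the problem and Section 4 gives the algorithm. Section 5 states the results, Section 6 works out an example and Section 7 concludes. All proofs are in Appendix A.

## 2 Related Works

**Staleness measures.** Picky SGD [4] discards a gradient when its model is too far from the current one, and precedes [1] in using distance. Attia et al. [5] obtain rates that depend on delay quantiles. Both treat IID data in the worst case. Other distances for AsyncFedED are compared experimentally in [6].

**Time complexity with non-IID data.** Bound (1) is optimal when only the average loss is assumed smooth [2]. Rescaled ASGD [7] obtains its leading term by rescaling step sizes. Tyurin [8] shows that similarity assumptions do not remove the dependence on $\bar h$. His bound for Malenia SGD under convexity and the Polyak–Łojasiewicz (PL) inequality contains the term $h_{\max}L/\mu$.

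**Landscape-dependent analysis.** Bounding the length of a descent curve by the integral of the inverse minimal slope goes back to Łojasiewicz and Kurdyka; see [9, 10]. Counting near-critical values is due to Yomdin [11]. For one worker, rates under a global Kurdyka–Łojasiewicz inequality appear in [12] and lower bounds in [13]. We have not seen these notions used to determine the cost of slow clients.

**Borrowed tools.** Reusing a gradient until the model has moved far enough is the idea of LAG [14]. Querying different parts of a loss at different frequencies is the idea of gradient sliding [15]. Doubling and halving a radius comes from stochastic trust-region methods [16], and the median selection from [17]. The lower bound uses the chain method and random hiding of [18, 19], in the time model of [2], with a different chain.

## 3 Problem Formulation

The clients minimize

$$F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d,$$

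starting from $x_1$. Let $F^*=\inf F>-\infty$ and $D=F(x_1)-F^*$. The goal is an *$\epsilon$-stationary* point, meaning $\|\nabla F(x)\|\le\epsilon$. We write $Z=2+LD/\epsilon^2$.

Client $i$ needs time $h_i>0$ for one stochastic gradient of $f_i$. We number the clients from slowest to fastest:

$$h_{\max}=h_1\ge h_2\ge\dots\ge h_m .$$

As in [2, 3], communication and server arithmetic are free. An algorithm may at any time start an evaluation on an idle client or abandon one in progress. Its decisions may depend on its own randomness and on all gradients received so far.

## 4 Euclidean Distance based Adaptive Refreshing

**Groups.** Partition the clients into $U$ groups such that

$$h_i\le 2h_{|S|}\quad\text{for every group }S\text{ and every }i\in S.\tag{2}$$

The rank blocks $\{2^u,\dots,2^{u+1}-1\}\cap[m]$ satisfy (2) and require only the order of the speeds. Classes of clients whose times agree within a factor of two also satisfy (2). Hence we can take $U\le1+\log_2\min\{m,h_1/h_m\}$.

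**Adaptive learning rate.** The server keeps a scale $r\in\{\epsilon/2,\epsilon,2\epsilon,\dots\}$ that tracks the gradient norm. Its steps have length $r/(4L)$.

**Staleness.** For each group $S$ and scale $r$, the server stores a model $y_{S,r}$ and a gradient estimate $g_{S,r}$ computed there. The estimate is reused while

$$\|x_t-y_{S,r}\|\le\rho_{S,r}:=\frac{mr}{32\,U|S|L}.$$

Measured in step lengths, as in [1], the tolerated staleness is $m/(8U|S|)$. It is large for small groups. When it is exceeded, the server waits for a new update from that group.

**Adaptive number of local steps.** A client in $S$ takes

$$K_{S,r}=\max\Big\{1,\Big\lceil \frac{8\sigma^2}{|S|L^2\rho_{S,r}^2}\Big\rceil\Big\}$$

steps in each local run.

**Algorithm 1 (server).** The inputs are $x_1,L,\sigma,\epsilon$, a failure probability $\beta\in(0,1)$ and the groups. Set $r_1=\epsilon/2$. For $t=1,2,\dots$, with $r=r_t$:

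1. For each group $S$ that has no stored pair at scale $r$, or has $\|x_t-y_{S,r}\|>\rho_{S,r}$, run Algorithm 2 at $x_t$. Store $x_t$ and the result as $(y_{S,r},g_{S,r})$.
2. Set $G_t=\sum_S\frac{|S|}{m}g_{S,r}$.
3. If $\|G_t\|\ge r$, *move*: set $x_{t+1}=x_t-\frac{r}{4L}\frac{G_t}{\|G_t\|}$ and $r_{t+1}=2r$.
4. Otherwise, output $x_t$ if $r=\epsilon/2$. If $r>\epsilon/2$, *halve*: set $x_{t+1}=x_t$ and $r_{t+1}=r/2$.

**Algorithm 2 (refresh of group $S$ at model $y$ and scale $r$).** Suppose this is the $q$-th refresh overall, and let $\ell_q=\lceil4\ln(2q^2/\beta)\rceil$.

1. Each client in $S$ performs $\ell_q$ independent local runs of $K_{S,r}$ steps from $y$. For each run it returns the mean of the stochastic gradients.
2. The server averages the results of run $b$ over $S$, obtaining $z_b$ for $b=1,\dots,\ell_q$.
3. It returns the center of a smallest ball that is centered at some $z_b$ and contains more than half of $z_1,\dots,z_{\ell_q}$.

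A local run may use any rule that depends only on its own earlier samples and stays within distance $\rho_{S,r}$ of $y$. Projected local SGD is one example.

## 5 Theoretical Analysis

### 5.1 Preliminaries

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Noise). Each evaluation uses a fresh sample, is unbiased, and satisfies $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

These are the first two assumptions of [1], with the almost sure noise bound weakened to a variance bound. Its Assumptions 3 and 4 are not used.

For $F^*<v\le F(x_1)$, define the *slope* at level $v$, and from it the *length* between two levels $v\le v'$:

$$\varphi(v)=\max\Big\{\epsilon,\ \inf_{F(x)=v}\|\nabla F(x)\|\Big\},\qquad \operatorname{len}(v,v')=\int_v^{v'}\frac{ds}{\varphi(s)} .$$

The function $\varphi$ is Borel, because $F(\{\|\nabla F\|<r\})$ is $\sigma$-compact for every $r$. The length is the Euclidean distance needed to descend from $v'$ to $v$ at slope $\varphi$.

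A value $v\le F(x_1)$ is *$r$-critical* if $v=F(x)$ for some $x$ with $\|\nabla F(x)\|\le r$. The *profile* of $F$ is

$$\mathcal N_F(r,\rho)=\text{the largest number of $r$-critical values at pairwise length at least }\rho .$$

Finally, define

$$B(F)=\sup_{r\ge\epsilon}\ \max_{1\le k\le m}\ \mathcal N_F\Big(r,\frac{mr}{kL}\Big)\;h_k\Big(1+\frac{k\sigma^2}{m^2r^2}\Big).\tag{3}$$

The first factor counts how often the $k$ slowest clients are needed at scale $r$. The rest is the time they take to estimate their share of the gradient to accuracy $r$.

### 5.2 Theoretical Results

**Theorem 1** (Upper bound on the model drift). *Under Assumptions 1 and 2, there is an event of probability at least $1-\beta$ on which the following hold. Every iteration has $\|G_t-\nabla F(x_t)\|\le r_t/4$. Every move lowers $F$ by at least $r_t^2/(8L)$. For all $s\le t$,*

$$\|x_t-x_s\|\le4\operatorname{len}\big(F(x_t),F(x_s)\big).$$

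*Proof.* See Appendix A.2.

**Corollary 1** (Upper bound on the refreshes). *On that event, Algorithm 1 outputs an $\epsilon$-stationary point after at most $64Z$ iterations and uses $O(\log Z)$ scales. It refreshes group $S$ at scale $r$ at most $1+\mathcal N_F(3r,\rho_{S,r}/4)$ times.*

*Proof.* See Appendix A.3.

**Theorem 2** (Convergence). *Under Assumptions 1 and 2, with probability at least $1-\beta$, Algorithm 1 outputs an $\epsilon$-stationary point within time*

$$C\,U^4\,\log Z\,\log(UZ/\beta)\cdot B(F),$$

*where $C$ is a universal constant.*

*Proof.* See Appendix A.4.

For explicit bounds, let

$$\nu=\frac{\sigma^2}{m\epsilon^2},\qquad \bar h=\frac1m\sum_ih_i,\qquad \underline h=\Big(\frac1m\sum_i\sqrt{h_i}\Big)^2 .$$

These means satisfy $\underline h\le\bar h\le h_{\max}$.

**Corollary 2** (Explicit bounds). *The inequality*

$$B(F)\le N\big[h_{\max}+(\kappa+\nu)\bar h+\kappa\nu\,\underline h\big]\tag{4}$$

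*holds in each of the following cases.*

*(a) For every $F$, with $N=1$ and $\kappa=LD/\epsilon^2$.*

*(b) With $N=|\mathcal C|$ and $\kappa=\frac{2\alpha}{\alpha-1}LA\epsilon^{\alpha-2}$, if a finite set $\mathcal C\subset\mathbb R$ and constants $A>0$, $\alpha\in(1,2]$ satisfy*

$$\operatorname{dist}(F(x),\mathcal C)\le A\|\nabla F(x)\|^\alpha\quad\text{whenever }F(x)\le F(x_1).\tag{5}$$

*Every real-analytic $F$ for which $\{F\le F(x_1)\}$ is compact satisfies (5) for some $\mathcal C$, $A$ and $\alpha$.*

*Proof.* See Appendix A.4.

**Theorem 3** (Lower bound). *Fix $L,\sigma,\epsilon$, the times $h_i$ and a radius $R>0$. Let $F$ be any $L$-smooth function that is bounded below, with any starting point. There is a finite family of instances, of a common dimension and with starting point $0$, that has the following properties.*

*(a) Every member satisfies Assumptions 1 and 2. Its objective $\tilde F$ and initial gap $\tilde D$ satisfy $L\tilde D/\epsilon^2\le2^{15}m^2Z^3$ and*

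$$\mathcal N_{\tilde F}(r,\rho)\le5121\,\mathcal N_F(r,\rho)\quad\text{for all }r\ge\epsilon,\ \rho\ge r/L .$$

*(b) Take any randomized algorithm whose queries and output have norm at most $R$. On some member, with probability at least $1/2$, it has not output an $\epsilon$-stationary point by time $B(F)/1028$.*

*Proof.* See Appendix A.5.

### 5.3 Discussions

**Optimality.** Consider all instances that satisfy (a) of Theorem 3. Each has $B(\tilde F)\le5121B(F)$, so Algorithm 1 solves it in time $B(F)$ up to logarithmic factors. Theorem 3 shows that no protocol, however asynchronous, beats $B(F)$ by more than a constant on this class. Algorithm 1 is given neither the profile nor $D$.

The radius $R$ is arbitrary and affects only the dimension. On the event of Theorem 1, the queries of Algorithm 1 also stay in a ball whose radius does not depend on the dimension.

**Relation to Theorem 2 of [1].** Suppose the speeds are equal and $LD\ge\epsilon^2$. Corollary 2(a) then gives $\tilde O(LD(m/\epsilon^2+\sigma^2/\epsilon^4))$ stochastic gradients, where $\tilde O$ hides logarithms. This is the $T^{-1/2}$ rate stated in [1], now for a single output and without its Assumptions 3 and 4. The guarantee concerns Algorithm 1, since the example in Section 1 rules it out for the update of [1].

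**Relation to (1).** If $LD\ge\epsilon^2$, Corollary 2(a) shows that $B(F)$ is at most a constant times (1). It is often much smaller.

- For a $\mu$-PL loss with exact gradients, the time is $\tilde O(h_{\max}+\bar hL/\mu)$ instead of $\tilde O(h_{\max}L/\mu)$.
- For each fixed analytic loss with a compact sublevel set, the time is $\tilde O(\epsilon^{\alpha-4})$ for some $\alpha>1$, instead of $O(\epsilon^{-4})$. This is the exponent known for one worker under a global inequality [12]. Here saddles and several local minima are allowed, and $\alpha$ is unknown.

The lower bound of [2] is not contradicted, because it does not require each $f_i$ to be $L$-smooth. For equal speeds and a worst-case landscape, Theorem 2 exceeds (1) by logarithmic factors.

## 6 A Worked Comparison

We report no experiments and instead compare the guarantees on an example. Let $\sigma=0$, $h_1=H$, and $h_i=H/m$ for $i\ge2$. Then $U\le2$ and $\bar h\le2H/m$. Consider two classes of losses.

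- **Staircases** are the instances of Appendix A.5 with $k=1$, $r=\epsilon$ and $n=m$. Their gap is $D=\Theta(m^3\epsilon^2/L)$.
- **Basins** are the losses with the same gap that satisfy the PL inequality $F-F^*\le\|\nabla F\|^2/(2\mu)$ with $\mu=L/m$.

The quadratic basin $Lx^2/(2m)$ has $r$-critical values of Lebesgue measure $\min\{D,mr^2/(2L)\}$. By (8) below, a staircase has measure at most $\min\{D,40(m+1)r^2/L\}$. So at every scale, a staircase has at most $160$ times as many near-critical values as this basin.

At constant confidence, Theorem 2 with Corollary 2(b), and Step 3 of Appendix A.5, give the following times.

| Class | Bound (1) | Algorithm 1 | Lower bound |
|---|---|---|---|
| Basins | $O(m^3H)$ | $O(H\log^2m)$ | not needed |
| Staircases | $O(m^3H)$ | $O(mH\log^2m)$ | $mH/2$ |

Thus $L$, $D$ and the measure of near-critical values together leave the optimal time undetermined by a factor of nearly $m$. In a basin, the $r$-critical values fit within a length $O(mr/L)$, so a few slow updates serve them all. In a staircase they are spread out, and each step needs the slow client again.

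## 7 Conclusions

Euclidean staleness yields a training time that is optimal up to logarithms for every landscape profile and all client speeds. The deciding quantity is the number of near-critical levels separated by the distance over which the slow clients' updates stay valid.

Several questions remain. The logarithmic gap is open, and the lower bound preserves $LD/\epsilon^2$ only up to a polynomial. The algorithm needs $L$, $\sigma$ and the order of the speeds. It also does not exploit similarity between clients, which can allow stragglers to be ignored when the data are nearly IID.

## Appendix A: Proof details

### A.1 Auxiliary lemmas

**Lemma 1.** *The profile is nondecreasing in $r$ and has the following properties.*

1. $1\le\mathcal N_F(r,\rho)\le1+D/(\epsilon\rho)$.
2. $\mathcal N_F(r,\rho)\le\lceil\rho'/\rho\rceil\,\mathcal N_F(r,\rho')$ *for all* $\rho,\rho'>0$.
3. *Under (5), for each $c\in\mathcal C$, at most $1+\frac{2\alpha}{\alpha-1}Ar^{\alpha-1}/\rho$ values of a $\rho$-separated family of $r$-critical values have $c$ as a nearest point of $\mathcal C$.*

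*Proof.* Monotonicity is immediate. Smoothness gives $\|\nabla F\|^2\le2L(F-F^*)$, so $r$-critical values exist. The whole range of values has length at most $D/\epsilon$. This proves 1.

For 2, order a $\rho$-separated family and keep every $\lceil\rho'/\rho\rceil$-th member, starting with the first.

For 3, condition (5) gives $\varphi(v)\ge(\operatorname{dist}(v,\mathcal C)/A)^{1/\alpha}$. The values in question lie in the interval of levels that are nearest to $c$ and within $Ar^\alpha$ of it. Its length is at most

$$2\int_0^{Ar^\alpha}(A/s)^{1/\alpha}\,ds=\frac{2\alpha}{\alpha-1}Ar^{\alpha-1}.\qquad\blacksquare$$

**Lemma 2.** *Let $F_S=\frac1{|S|}\sum_{i\in S}f_i$. With probability at least $1-\beta$, every refresh returns a vector $g$ with $\|g-\nabla F_S(y)\|\le6L\rho_{S,r}$.*

*Proof.* Condition on the past before the $q$-th refresh, and write $\rho=\rho_{S,r}$ and $K=K_{S,r}$. Each $z_b-\nabla F_S(y)$ is the sum of two terms. The first comes from local drift and has norm at most $L\rho$. The second is a mean of $|S|K$ martingale differences, so its second moment is at most $\sigma^2/(|S|K)\le L^2\rho^2/8$.

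Call $z_b$ *good* if $\|z_b-\nabla F_S(y)\|\le2L\rho$. By Markov's inequality, each $z_b$ is good with probability at least $7/8$. The runs are independent. By Hoeffding's inequality, more than half are good except with probability

$$e^{-2(3/8)^2\ell_q}\le e^{-\ell_q/4}\le\frac{\beta}{2q^2}.$$

In that case, a ball of radius $4L\rho$ around any good point contains a majority. The selected ball therefore has radius at most $4L\rho$. It contains a good point, because two majorities intersect. So its center is within $6L\rho$ of $\nabla F_S(y)$. Finally, $\sum_q\beta/(2q^2)<\beta$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 2 and write $r=r_t$. After step 1 of Algorithm 1, every group has $\|x_t-y_{S,r}\|\le\rho_{S,r}$. Hence

$$\|G_t-\nabla F(x_t)\|\le\sum_S\frac{|S|}m\,7L\rho_{S,r}=\frac{7r}{32}\le\frac r4 .$$

Suppose that iteration $t$ is a move. Every point $z$ of the segment from $x_t$ to $x_{t+1}$ satisfies $\|\nabla F(z)-G_t\|\le r/2\le\|G_t\|/2$. Therefore

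$$\Big\langle\nabla F(z),\frac{G_t}{\|G_t\|}\Big\rangle\ge\frac{\|G_t\|}2,\qquad\|\nabla F(z)\|\le\frac32\|G_t\| .$$

The first inequality gives

$$F(x_t)-F(x_{t+1})\ge \frac{r\|G_t\|}{8L}\ge \frac{r^2}{8L}.$$

Every intermediate value is attained on the segment, and $\epsilon\le2r\le2\|G_t\|$. The second inequality thus gives $\varphi\le2\|G_t\|$ at all these values. It follows that

$$\operatorname{len}\big(F(x_{t+1}),F(x_t)\big)\ge\frac{r}{16L}=\frac14\|x_{t+1}-x_t\| .$$

The values $F(x_t)$ are nonincreasing, so these lengths add. The triangle inequality completes the proof. ∎

### A.3 Proof of Corollary 1

Each move lowers $F$ by at least $\epsilon^2/(32L)$, so there are at most $32LD/\epsilon^2$ moves. The run starts at the lowest scale, so there are no more halvings than moves. It therefore stops within $1+64LD/\epsilon^2\le64Z$ iterations. The output has gradient norm less than $\frac54\cdot\frac\epsilon2<\epsilon$.

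A scale $r>\epsilon/2$ is first reached by a move at scale $r/2$, which forces $r^2\le32LD$. Hence $O(\log Z)$ scales occur.

Let $t_0$ be the first iteration that is not a move. Iterations $1,\dots,t_0$ use distinct scales. We claim that $\|\nabla F(x_t)\|\le3r_t$ for all $t>t_0$. After a halving,

$$\|\nabla F(x_t)\|<\tfrac54r_{t-1}=\tfrac52r_t .$$

After a move from an iteration that satisfies the claim,

$$\|\nabla F(x_t)\|\le3r_{t-1}+\tfrac14r_{t-1}\le3r_t .$$

The claim follows by induction.

Fix $S$ and $r$. At most one refresh of this pair occurs up to iteration $t_0$. Every later one occurs at a $3r$-critical value. Consecutive refreshes occur at models more than $\rho_{S,r}$ apart, so by Theorem 1 their values are at length more than $\rho_{S,r}/4$. The values are monotone, so they are pairwise separated by this length. There are at most $\mathcal N_F(3r,\rho_{S,r}/4)$ of them. ∎

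### A.4 Proofs of Theorem 2 and Corollary 2

**Theorem 2.** There are at most $64UZ$ refreshes, so every $\ell_q$ is $O(\log(UZ/\beta))$. Fix a group $S$ and a scale $r$, and put $k=|S|$ and $\hat r=3r\ge\epsilon$. Then

$$\frac{\rho_{S,r}}4=\frac1{384U}\cdot\frac{m\hat r}{kL}.$$

By Corollary 1 and Lemma 1, this pair is refreshed at most $385U\,\mathcal N_F(\hat r,m\hat r/(kL))$ times. By (2), each refresh takes time at most $2h_k\ell_qK_{S,r}$, where

$$K_{S,r}\le1+73728\,U^2\frac{k\sigma^2}{m^2\hat r^2}.$$

So the pair costs $O(U^3\log(UZ/\beta))\,B(F)$. Summing over $U$ groups and $O(\log Z)$ scales proves the theorem. ∎

**Corollary 2.** Put $w=k/m$. For $r\ge\epsilon$, Lemma 1 gives $\mathcal N_F(r,r/(wL))\le N(1+\kappa w)$. Case (a) uses part 1 of the lemma, and case (b) uses part 3. Hence

$$B(F)\le N\max_kh_k(1+\kappa w)(1+\nu w).$$

Since the $h_i$ are nonincreasing, $wh_k\le\bar h$ and $w^2h_k\le\underline h$. Expanding the product gives (4).

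For the last claim we use Łojasiewicz's inequality [9]. If $F$ is real-analytic near $z$, there are $\vartheta_z\in[1/2,1)$ and $C_z$ such that $|F(x)-F(z)|^{\vartheta_z}\le C_z\|\nabla F(x)\|$ near $z$. Shrink each neighborhood so that $|F(x)-F(z)|\le1$ on it, and cover the sublevel set by finitely many of them. Let $\mathcal C$ consist of the values at their centers, and let $1/\alpha$ be the largest of their exponents. Then (5) holds for a suitable $A$. ∎

### A.5 Proof of Theorem 3

Steps 1–3 apply to any $k\in[m]$, $r\ge\epsilon$ and integer $n\ge1$. Step 4 chooses these parameters. Put

$$w=\frac km,\qquad a=\frac w{64},\qquad\zeta=\frac an .$$

**Step 1: a staircase with aligned levels.** We use three functions of one variable.

- Let $\psi$ vanish on $[1,\infty)$ and have derivative $\psi'(u)=-\operatorname{dist}(u,[-\zeta,\zeta]\cup[1,\infty))$. Then $\delta:=\psi(0)=(1-\zeta)^2/4$ lies in $[1/5,1/4]$. The derivative is $1$-Lipschitz, and $\operatorname{dist}(\psi(u),\{0,\delta\})\le\psi'(u)^2/2$.
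- Let $\chi$ vanish on $(-\infty,1/4]$ and have derivative $\chi'(u)=(4-16|u-1/2|)_+$. Then $\chi=1$ on $[3/4,\infty)$.
- Let $\theta(u)=u(1-4u^2)_+^2$. Then $|\theta|\le1/4$, $|\theta'|\le1$, and $\theta'$ is $16$-Lipschitz. Also $\theta'\ge1/2$ on $[-1/8,1/8]$, and $|\theta(u)|\le(|\psi'(u)|+\zeta)\,\mathbf 1\{|u|\le1/2\}$.

For $u\in\mathbb R^n$, with the convention $u_0=1$, set

$$P(u)=\sum_{j=1}^n\psi(u_j),\qquad Q(u)=\sum_{j=1}^n\chi(u_{j-1})\theta(u_j),\qquad\Phi=P-aQ .$$

The Hessian of $Q$ exists almost everywhere and is tridiagonal. Its diagonal entries have absolute value at most $20$, and its other entries at most $4$. So $Q$ is $28$-smooth, while $P$ is $1$-smooth.

We have

$$-\partial_j\Phi=|\psi'(u_j)|+a\chi(u_{j-1})\theta'(u_j)+a\chi'(u_j)\theta(u_{j+1}),$$

where the last term is absent for $j=n$. There are three cases.

- If $|u_j|\le1/8$, this is at least $|\psi'(u_j)|+\frac a2\chi(u_{j-1})$.
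- If $u_j>3/4$, it equals $|\psi'(u_j)|$.
- Otherwise $|\psi'(u_j)|\ge7/64$, and the other two terms have total size at most $2a\le2/64$.

Consequently,

$$-\partial_j\Phi\ge\tfrac12|\psi'(u_j)|\ \text{ always},\qquad-\partial_j\Phi\ge\tfrac a2\chi(u_{j-1})\ \text{ if }u_j\le\tfrac34.\tag{6}$$

In particular, $\Phi$ is nonincreasing in each coordinate. It vanishes on $[1,\infty)^n$, so $\inf\Phi=0$. Also $\Phi(0)=n\delta$.

Call $u$ *finished* if every $u_j>3/4$. At such a point, $\Phi=\|\nabla\Phi\|^2/2$.

At an unfinished point, apply (6) to the first $j$ with $u_j\le3/4$. This gives $\|\nabla\Phi\|\ge a/2$. The bound on $|\theta|$ and (6) then give

$$a|Q|\le4\|\nabla\Phi\|^2+na\zeta\le8\|\nabla\Phi\|^2 .$$

Moreover, $P$ is within $\frac12\sum_j\psi'(u_j)^2\le2\|\nabla\Phi\|^2$ of the set $\{0,\delta,\dots,n\delta\}$. So at every point,

$$\operatorname{dist}\big(\Phi(u),\{0,\delta,\dots,n\delta\}\big)\le10\|\nabla\Phi(u)\|^2.\tag{7}$$

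**Step 2: the instances.** Split the coordinates of $\mathbb R^{nM}$ into $n$ blocks of size $M$, where $M$ is chosen in Step 3. A member of the family is a choice of one coordinate $\pi(j)$ from each block $j$. Put $\Lambda=512r/(wL)$ and $u_j=x_{\pi(j)}/\Lambda$, and define

$$f_i(x)=\frac{L\Lambda^2}2\Big(P(u)-\frac{\mathbf 1\{i\le k\}}{64}Q(u)\Big).$$

We call the clients $i\le k$ *slow*. Each $f_i$ is $L$-smooth, and the average is $\tilde F=\frac12L\Lambda^2\Phi(u)$.

Let $\tilde\delta=L\Lambda^2\delta/2$ and $\mathcal C=\{0,\tilde\delta,\dots,n\tilde\delta\}$. The initial gap is $\tilde D=n\tilde\delta$, and (7) becomes

$$\operatorname{dist}(\tilde F(x),\mathcal C)\le\frac{20}L\|\nabla\tilde F(x)\|^2.\tag{8}$$

At unfinished points, $\|\nabla\tilde F\|\ge L\Lambda a/4=2r$. At finished points, $\tilde F=\|\nabla\tilde F\|^2/L$.

To define the stochastic gradients, let $p=\min\{1,32r^2/(w^2\sigma^2)\}$, with $p=1$ if $\sigma=0$. When an evaluation completes, an independent coin $\xi\sim\mathrm{Bernoulli}(p)$ is drawn. For $0\le s\le n$, let $g_i(x,s,\xi)$ be the gradient in $x$ of

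$$\frac{L\Lambda^2}2\Big[\sum_{j\le s}\psi(u_j)-\frac{\mathbf 1\{i\le k\}}{64}\Big(\sum_{j\le s}\chi(u_{j-1})\theta(u_j)+\frac\xi p\,\chi(u_s)\theta(u_{s+1})\Big)\Big].$$

The last term is omitted when $s=n$. Client $i$ answers $g_i(x,s(x),\xi)$, where $s(x)$ is the largest $j\le n$ with $|u_j|>\zeta$. Because $u_0=1$, this index is at least $0$.

The terms of $f_i$ left out of this formula have zero gradient at $x$, so the answer is unbiased. The vector multiplied by $\xi/p$ has squared norm at most $2(L\Lambda/128)^2=32r^2/w^2$. The variance is therefore at most $\frac{32r^2}{w^2}\cdot\frac{1-p}p\le\sigma^2$.

Observe that $g_i(x,s,\xi)$ depends on $\pi$ only through $\pi(1),\dots,\pi(s)$, unless the client is slow and $\xi=1$. In that case it may also depend on $\pi(s+1)$.

**Step 3: every step needs the slow clients.** Let

$$\Theta=h_k\max\Big\{1,\frac1{8pk}\Big\},\qquad T^*=\frac{n\Theta}2 .$$

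Draw the $\pi(j)$ independently and uniformly from their blocks. Run the algorithm in the following simulation, handling simultaneous events in a fixed order.

A counter starts at $0$. An evaluation at $x$ that starts while the counter equals $c$ is answered by $g_i(x,s,\xi)$, where $s$ is the largest $j\le c$ with $|u_j|>\zeta$. On its completion, the counter rises by one if the client is slow, $\xi=1$, and the counter still equals $c<n$. Let $t_j$ be the time at which the counter reaches $j$, with $t_0=0$.

The event $t_j<t_{j-1}+\Theta$ requires a successful coin in a slow evaluation that starts and ends in $[t_{j-1},t_{j-1}+\Theta)$. Each slow evaluation takes time at least $h_k$. So there are no such evaluations if $\Theta=h_k$, and at most $k\Theta/h_k=1/(8p)$ otherwise. The event thus has probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than $n/2$ of these $n$ events occur. In that case $t_n>T^*$.

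Next we compare the simulation with the real run. Fix $j$, and consider the following points at time $\min\{t_j,T^*\}$: the completed queries, the queries in progress, and the output if there is one. There are at most

$$W=\sum_i\frac{T^*}{h_i}+m+1$$

of them. By the observation that ends Step 2, they are jointly independent of $\pi(j)$. Each has at most $R^2/(\zeta\Lambda)^2$ coordinates of size greater than $\zeta\Lambda$. Choose an integer $M\ge8nWR^2/(\zeta\Lambda)^2$. Then the probability that any of these points has $|u_j|>\zeta$ is at most $1/(8n)$.

With probability at least $7/8$, this happens for no $j$. Then every evaluation that is completed by time $T^*$, and was started at counter value $c$, has $|u_j|\le\zeta$ for all $j>c$. Its simulated answer is therefore the real one, and the two runs coincide up to time $T^*$.

If also $t_n>T^*$, any output produced by time $T^*$ has $|u_n|\le\zeta$. It is unfinished, so its gradient has norm at least $2r>\epsilon$. Both events hold with probability at least $5/8$. By averaging over $\pi$, some fixed member of the family has failure probability at least $5/8$ at time $T^*$.

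Finally, $1/(8pk)\ge k\sigma^2/(256m^2r^2)$, which gives

$$T^*\ge\frac n{514}\,h_k\Big(1+\frac{k\sigma^2}{m^2r^2}\Big).\tag{9}$$

**Step 4: matching the profile.** Choose $k$ and $r$ whose term in (3) is at least $B(F)/2$. We may assume $r\le Z\epsilon$. For larger $r$, Lemma 1 shows that the profile factor equals $1$, so the term is at most its value at $r=\epsilon$.

Set $\rho_0=r/(wL)=\Lambda/512$ and $n=\mathcal N_F(r,\rho_0)$. Then (9) proves part (b). Lemma 1 gives $n\le Z$, so

$$\frac{L\tilde D}{\epsilon^2}\le\frac{nL^2\Lambda^2}{8\epsilon^2}\le2^{15}m^2Z^3 .$$

It remains to compare the profiles at $r'\ge\epsilon$ and $\rho'\ge r'/L$. By (8) and part 3 of Lemma 1, each level of $\mathcal C$ accounts for at most $1+80r'/(L\rho')\le81$ separated values.

*Case $r'<2r$.* Every $r'$-critical value of $\tilde F$ comes from a finished point. It is at most $r'^2/L<\tilde\delta/2$, so its nearest level is $0$. Thus $\mathcal N_{\tilde F}(r',\rho')\le81\le81\,\mathcal N_F(r',\rho')$.

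*Case $r'\ge2r$ and $\rho'\le\rho_0$.* Here $\mathcal N_F(r',\rho')\ge n$, while $\mathcal N_{\tilde F}(r',\rho')\le81(n+1)\le162n$.

*Case $r'\ge2r$ and $\rho'>\rho_0$.* By (8), the whole range $[0,n\tilde\delta]$ of $\tilde F$ has length at most

$$2n\int_0^{\tilde\delta/2}\sqrt{\frac{20}{Ls}}\,ds\le5n\Lambda=2560\,n\rho_0 .$$

Part 2 of Lemma 1 gives $\mathcal N_F(r',\rho')\ge n\rho_0/(2\rho')$. Hence

$$\mathcal N_{\tilde F}(r',\rho')\le1+\frac{2560\,n\rho_0}{\rho'}\le5121\,\mathcal N_F(r',\rho').$$

This proves part (a). ∎
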